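# Undecidable Directed Invariants over Free Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed domains track inequalities between program variables. When the values form a lattice, these domains have exact polynomial algorithms for satisfiability, restriction, and join. We ask whether the analysis of whole programs can be made exact as well, at least when programs have no guards and compute only with meets and joins.

For lattices in general, the answer is negative. We construct a fixed loop with two independently updated variables $x,y$ and three read-only parameters. Given the initial value of $x$, it is $\Pi^0_1$-complete to decide whether $x\sqsubseteq y$ is an invariant of this loop in all lattices or, equivalently, in the free lattice on three generators.

This follows from an exact characterization: the sets of iteration counts at which an inequality of a meet-join loop holds in all lattices are precisely the traces of one-dimensional cellular automata. The set of primes is an example. Two variables and three parameters are the minimum for undecidability. Constant bounds remain decidable, and so do inequalities over distributive lattices.

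## 1 Introduction

A standard test for a relational domain is whether its invariants can be determined exactly once guards are ignored. This is possible for affine equalities [7], for polynomial equalities of bounded degree [9], and for Herbrand equalities, which are the equalities valid under every interpretation of the operators [8]. Such results tell the designer of an analysis that a loss of precision at assignments can be avoided.

*Directed domains* track order instead of equality. Building on work of Arceri et al. [2], Seidl, Erhard, Tilscher, and Schwarz [15] study the domain $\mathcal D[P]$ of conjunctions of constraints $x\sqsubseteq y$ and of constant bounds over a partial order $P$. When $P$ is a lattice, they obtain exact polynomial algorithms for satisfiability, implication, restriction, and join. These algorithms are generic, since they use only comparisons, meets, and joins in $P$. Their transformers for assignments of intersections and unions, on the other hand, lose information. One may therefore hope for a better generic analysis, perhaps with disjunctions, larger clusters, or ghost variables, which finds every inequality that follows from the lattice laws.

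We prove that no such analysis exists, even for programs of the form

$$
x:=u;\quad y:=v;\quad \textbf{while}\ (?)\ \{\ x:=p(x);\ \ y:=q(y)\ \} \tag{1}
$$

Here $u,v,p,q$ are built with $\wedge$ and $\vee$ from three parameters and the indicated variable. There are fixed $p,q,v$ such that, given $u$, it is undecidable whether $x\sqsubseteq y$ is an invariant in all lattices. We also determine exactly which sets have the form

$$
\{\,n \mid p^n(u)\le q^n(v)\text{ in all lattices}\,\}.
$$

They are the sets of times at which a fixed cell of a one-dimensional cellular automaton accepts.

Several neighboring problems are decidable. Whitman's algorithm decides inequalities between lattice terms [17], and can be run in polynomial time [6]. Santocanale extended decidability to terms with least and greatest fixpoints [14]. The closest work is by Nation and Paolini. They prove that the universal theory of free lattices is decidable [10], while the full first-order theory is not [11]. Their undecidability proof uses alternating quantifiers over lattice elements and does not concern iteration. In our problem, a single inequality is checked along a single orbit.

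Undecidability is also known for other kinds of values. For modular lattices, it holds already without loops [5]. For loops with polynomial arithmetic, the comparison of two variables was recently shown to be undecidable [12]. Our loops have no arithmetic, and all their operations are monotonic.

Section 2 defines loops and recalls the facts on free lattices that we use. Section 3 expresses conjunctions and disjunctions of inequalities by single inequalities. Section 4 translates cellular automata into loops and back. Section 5 derives undecidability and delimits it by decidable cases. These include sets, multisets, and integers, the example lattices of [15]. Section 6 concludes.

## 2 Loops over Lattices

Let $\mathcal X$ be a finite set of variables and $G$ a finite non-empty set of *parameters*. *Terms* are built from $\mathcal X\cup G$ with the binary operators $\wedge$ and $\vee$. A term is *ground* if it contains no variable. We reserve $\wedge,\vee$ for lattice operations and write logical connectives in words.

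A *loop* provides for each $x\in\mathcal X$ a ground term $\mathit{init}_x$ and a term $\mathit{up}_x$. All variables are updated simultaneously. For a term $s$, let $s^{(n)}$ be the ground term obtained by replacing each variable $x$ with $x^{(n)}$, where

$$
x^{(0)}=\mathit{init}_x,\qquad x^{(n+1)}=(\mathit{up}_x)^{(n)}.
$$

The *validity set* of $x\sqsubseteq y$ consists of all $n\ge 0$ such that $x^{(n)}\le y^{(n)}$ holds in every lattice, for all values of the parameters. A loop of the form (1) is called *separated*.

**Example 1.** The separated loop with $u=g_1$, $v=g_2$, $p(x)=x\wedge g_3$, and $q(y)=y\vee g_3$ has the validity set $\{n\mid n\ge1\}$.

Over a distributive lattice, every separated loop is stationary after one iteration. Indeed, $p(x)$ is then constant or equivalent to $(x\wedge s)\vee t$, where $s$ or $t$ may be absent. Hence $p(p(x))=p(x)$, and likewise for $q$. ∎

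The *free lattice* $F(G)$ consists of the ground terms modulo equality in all lattices. Thus $n$ is in the validity set iff $x^{(n)}\le y^{(n)}$ in $F(G)$. We write $F_k$ for $F(G)$ when $|G|=k$. Evaluation in the two-element lattice shows:

- **(G)** If $A,B\subseteq G$ are non-empty and disjoint, then $\bigwedge A\not\le\bigvee B$.

We use three results of Whitman [17]; see also [6, Chapter I].

- **(W)** If $u=u_1\wedge\dots\wedge u_k$ is below $v=v_1\vee\dots\vee v_l$ in $F(G)$, then $u_i\le v$ for some $i$, or $u\le v_j$ for some $j$.
- **(R)** Let $s,t$ be ground terms. If $s=s_1\vee s_2$, then $s\le t$ iff both $s_i\le t$. If $t=t_1\wedge t_2$, then $s\le t$ iff both $s\le t_j$. In the remaining cases, $s\le t$ iff $s$ and $t$ are the same parameter, or $s=s_1\wedge s_2$ with some $s_i\le t$, or $t=t_1\vee t_2$ with some $s\le t_j$.
- **(E)** For every $k$, there is a lattice embedding of $F_k$ into $F_3$.

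By (R) and dynamic programming, ground terms can be compared in polynomial time. Meets and joins are formed syntactically. Therefore $F_3$ is a value lattice to which the polynomial algorithms of [15] apply.

## 3 Boolean Combinations of Inequalities

The variables of a separated loop never interact. Any computation must therefore take place inside the *comparison* of their values. We need to combine several inequalities into one, so that left-hand sides stay on the left and right-hand sides stay on the right.

Nested meets and joins with generators have been used to build elements of free lattices since Whitman [17]. Gadgets for "and" and "or" that keep the two sides apart are familiar from lower bounds for sequence comparison [1]. Our gadgets must also accept their own outputs as inputs, to any depth, without new parameters.

### 3.1 *Conjunction and Disjunction*

We work in the free lattice $F_7$ with generators $a_1,a_2,b_1,b_2,d,e,f$. Define

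$$
\omega(w)=((w\vee d)\wedge e)\vee f,\qquad \beta_k(u)=(u\wedge a_k)\vee b_k\quad(k=1,2).
$$

The elements $\omega(w)$ with $w\in F_7$ are called *codes*. The least and the greatest code are

$$
\mathbf 0=\omega(d)=(d\wedge e)\vee f,\qquad \mathbf 1=\omega(e)=e\vee f.
$$

Since $e\not\le d\vee f$, we have $\mathbf 1\not\le\mathbf 0$. We introduce two operations, both of which return codes:

$$
\langle u_1,u_2\rangle=\omega\bigl(\beta_1(u_1)\vee\beta_2(u_2)\bigr),\qquad
[u_1,u_2]=\omega\bigl(\beta_1(u_1)\wedge\beta_2(u_2)\bigr).
$$

**Proposition 1.** *For all codes $u_1,u_2,v_1,v_2$, the following holds:*

1. *$\langle u_1,u_2\rangle\le\langle v_1,v_2\rangle$ iff $u_1\le v_1$ and $u_2\le v_2$.*
2. *$[u_1,u_2]\le\langle v_1,v_2\rangle$ iff $u_1\le v_1$ or $u_2\le v_2$.*

*Proof.* Both implications from right to left follow from monotonicity. For the converse implications, let $v=\beta_1(v_1)\vee\beta_2(v_2)$ and

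$$
J=v\vee d=(v_1\wedge a_1)\vee(v_2\wedge a_2)\vee b_1\vee b_2\vee d. \tag{2}
$$

We have

$$
v\le a_1\vee a_2\vee b_1\vee b_2\qquad\text{and}\qquad v\le e\vee f\vee b_1\vee b_2 .
$$

By (G), none of $e,f,a_1,a_2$ is below $J$. We prove three claims. In each, we apply (W) and use (G) to exclude the unwanted alternatives.

*Claim A. If $w\ge b_1\wedge b_2$ and $\omega(w)\le\omega(v)$, then $w\le J$.*

Let $m=(w\vee d)\wedge e$. Then $m\ge d\wedge e$ and $m\ge b_1\wedge b_2\wedge e$. By assumption, $m\le\omega(v)=(J\wedge e)\vee f$. Three of the four alternatives in (W) are impossible:

- $w\vee d\le\omega(v)$ would give $d\le e\vee f$;
- $e\le\omega(v)$ would give $e\le a_1\vee a_2\vee b_1\vee b_2\vee d\vee f$;
- $m\le f$ would give $d\wedge e\le f$.

Hence $m\le J\wedge e\le v\vee d$, and we apply (W) to $m\le v\vee d$. We know that $e\not\le J$. Moreover, $m\le v$ would give $d\wedge e\le a_1\vee a_2\vee b_1\vee b_2$, and $m\le d$ would give $b_1\wedge b_2\wedge e\le d$. This leaves $w\vee d\le J$.

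*Claim B. If $u$ is a code and $\beta_k(u)\le J$, then $u\le v_k$.*

By symmetry, let $k=1$. Let $m=u\wedge a_1$. Then $m\le J$, $m\ge f\wedge a_1$, and $m\ge d\wedge e\wedge a_1$. We have $a_1\not\le J$, and also $u\not\le J$ because $f\le u$. By (W), $m$ is below one of the five joinands in (2). As $f\wedge a_1$ is below none of $a_2,b_1,b_2,d$, this joinand is $v_1\wedge a_1$. Thus $m\le v_1$.

Since $v_1$ is a code, $v_1=v'\vee f$ for some $v'\le e$. We apply (W) to $u\wedge a_1\le v'\vee f$ and exclude three alternatives:

- $a_1\le v_1$ would give $a_1\le e\vee f$;
- $m\le v'$ would give $f\wedge a_1\le e$;
- $m\le f$ would give $d\wedge e\wedge a_1\le f$.

This leaves $u\le v_1$.

*Claim C. If $m=\beta_1(u_1)\wedge\beta_2(u_2)$ is below $J$, then $\beta_k(u_k)\le J$ for some $k$.*

Since $m\ge b_1\wedge b_2$, it is below none of $v_1\wedge a_1$, $v_2\wedge a_2$, $d$. Since $m\ge f\wedge a_1\wedge a_2$, it is below neither $b_1$ nor $b_2$. The claim follows from (W) and (2).

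Statement 1 now follows from Claim A with $w=\beta_1(u_1)\vee\beta_2(u_2)$, together with Claim B. Statement 2 follows from Claim A with $w=\beta_1(u_1)\wedge\beta_2(u_2)$, together with Claims C and B. ∎

### 3.2 *Tuples and Formulas*

Fix a finite ordered index set $I$. By nesting $\langle\cdot,\cdot\rangle$, we encode a family of codes indexed by $I$ as one code $w$. We call $w$ a *tuple* and denote its components by $w[k]$. By Proposition 1, tuples are compared componentwise.

Let $\mathsf{lo}_k(u)$ be the tuple with $u$ at index $k$ and $\mathbf 0$ elsewhere. Let $\mathsf{hi}_k(v)$ be the tuple with $v$ at index $k$ and $\mathbf 1$ elsewhere. For all tuples $w$ and codes $u,v$,

$$
\mathsf{lo}_k(u)\le w\ \text{ iff }\ u\le w[k],\qquad\qquad
w\le\mathsf{hi}_k(v)\ \text{ iff }\ w[k]\le v. \tag{3}
$$

Thus each side of an inequality can select a component of the *other* side. This will replace the extraction of components from tuples.

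**Proposition 2.** *Let $\varphi$ be a formula built from propositional variables $\xi_1,\dots,\xi_r$ with "false", "and", and "or". There are terms $L_\varphi,R_\varphi$ in $r$ variables which map codes to codes such that, for all codes $u_k,v_k$,*

$$
L_\varphi(u_1,\dots,u_r)\le R_\varphi(v_1,\dots,v_r)
$$

*iff $\varphi$ is true when each $\xi_k$ is read as $u_k\le v_k$.*

*Proof.* For $\xi_k$, both terms return their $k$th argument. For "false", take $L=\mathbf 1$ and $R=\mathbf 0$. For "$\varphi$ and $\psi$", take $\langle L_\varphi,L_\psi\rangle$ and $\langle R_\varphi,R_\psi\rangle$. For "$\varphi$ or $\psi$", take $[L_\varphi,L_\psi]$ and $\langle R_\varphi,R_\psi\rangle$. Correctness follows by induction from Proposition 1. ∎

## 4 Cellular Automata

A *cellular automaton* has a finite set $S$ of states, a subset $H\subseteq S$ of accepting states, and a rule $\delta:S^3\to S$. The set $S$ contains a blank $\square$ and a different state $\triangleright$, the end marker. We require that $\delta(\square,\square,\square)=\square$, and that $\delta(\rho,\sigma,\tau)=\triangleright$ iff $\sigma=\triangleright$.

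An *input* is a word $\theta$ of length $m\ge1$ over $S\setminus\{\triangleright\}$. It determines configurations $C_n:\mathbb N\to S$, starting from $C_0=\triangleright\,\theta\,\square\square\cdots$, by

$$
C_{n+1}(0)=\triangleright,\qquad C_{n+1}(z)=\delta\bigl(C_n(z-1),C_n(z),C_n(z+1)\bigr)\quad(z\ge1).
$$

The *trace* of $\theta$ is the set of times at which the last input cell accepts:

$$
\mathrm{Tr}(\theta)=\{\,n\mid C_n(m)\in H\,\}.
$$

### 4.1 *From Automata to Loops*

**Theorem 1.** *For every cellular automaton, one can construct terms $p(x)$, $q(y)$ and a ground term $v$ over three parameters with the following property. From every input $\theta$, one can compute a ground term $u_\theta$ such that for all $n\ge0$,*

$$
p^n(u_\theta)\le q^n(v)\ \text{ in }F_3\qquad\text{iff}\qquad n\in\mathrm{Tr}(\theta).
$$

The idea is to generate two sequences $x_i$ and $y_n$. The state of cell $z$ at time $n$ is read off by comparing $x_{z+2n}$ with components of $y_n$. Because of the offset $2n$, all three predecessors of a cell correspond to *earlier* members of both sequences.

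*Proof.* It suffices to work in $F_7$. By (E), we may afterwards replace each of the seven generators by a term for its image in $F_3$. This preserves and reflects all inequalities.

*The formulas.* For $\rho\in S$ and $k\in\{0,1,2\}$, introduce a propositional variable $\xi_{\rho,k}$. When cell $z$ is updated, it will state that cell $z+1-k$ is in state $\rho$. We define:

- $\varphi_\triangleright$ is $\xi_{\triangleright,1}$;
- for $\sigma\ne\triangleright$, $\varphi_\sigma$ is the disjunction of "$\xi_{\rho_2,2}$ and $\xi_{\rho_1,1}$ and $\xi_{\rho_0,0}$" over all triples with $\delta(\rho_2,\rho_1,\rho_0)=\sigma$;
- $\varphi_{\mathsf{out}}$ is the disjunction of all $\varphi_\sigma$ with $\sigma\in H$.

All triples in the second item have $\rho_1\neq\triangleright$.

*The terms.* We use tuples over the index set

$$
I=\{\mathsf{prev},\mathsf{start},\mathsf{out}\}\cup\{\mathsf{in}_\sigma,\mathsf{new}_\sigma\mid\sigma\in S\}\cup(S\times\{0,1,2\}).
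$$

For $\alpha\in S\cup\{\mathsf{out}\}$, let $l_\alpha(x)$ be the term $L_{\varphi_\alpha}$ with $\mathsf{lo}_{(\rho,k)}(x)$ as the argument for $\xi_{\rho,k}$. Let $r_\alpha(y)=R_{\varphi_\alpha}(y,\dots,y)$. By Proposition 2 and (3), every code $x$ and tuple $y$ satisfy

$$
l_\alpha(x)\le r_\alpha(y)\quad\text{iff}\quad \varphi_\alpha\text{ is true when }\xi_{\rho,k}\text{ is read as }x\le y[\rho,k]. \tag{4}
$$

The following table defines tuples $p_\tau(x)$ for $\tau\in S$, as well as $q(y)$ and $v$. Here $\mathsf{hi}_{\mathsf{prev}}^k$ denotes $k$-fold application.

| index | $p_\tau(x)$ | $q(y)$ | $v$ |
|---|---|---|---|
| $\mathsf{prev}$ | $x$ | $\mathbf 1$ | $\mathbf 1$ |
| $\mathsf{in}_\sigma$ | $\mathbf 0$ if $\sigma=\tau$, else $\mathbf 1$ | $\mathbf 1$ | $\mathbf 1$ |
| $\mathsf{new}_\sigma$ | $l_\sigma(x)$ | $\mathbf 1$ | $\mathbf 1$ |
| $(\sigma,k)$ | $\mathbf 0$ | $\mathsf{hi}_{\mathsf{prev}}^k(\mathsf{hi}_{\mathsf{new}_\sigma}(r_\sigma(y)))$ | $\mathsf{hi}_{\mathsf{prev}}^k(\mathsf{hi}_{\mathsf{in}_\sigma}(\mathbf 0))$ |
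| $\mathsf{start}$ | $\mathbf 0$ if $\tau\in H$, else $\mathbf 1$ | $\mathbf 1$ | $\mathbf 0$ |
| $\mathsf{out}$ | $l_{\mathsf{out}}(x)$ | $r_{\mathsf{out}}(y)$ | $\mathbf 1$ |

For an input $\theta$ of length $m$, let

$$
x_{-1}=\mathbf 0,\qquad x_i=p_{C_0(i)}(x_{i-1})\quad(i\ge0),\qquad y_n=q^n(v)\quad(n\ge0).
$$

All $x_i$ with $i\geq 0$ and all $y_n$ are tuples of codes. We set $u_\theta=x_m$ and $p(x)=p_\square(p_\square(x))$. Since $C_0(i)=\square$ for $i>m$, we have $p^n(u_\theta)=x_{m+2n}$.

*The simulation.* Define codes

$$
t_{\sigma,0}=\mathsf{hi}_{\mathsf{in}_\sigma}(\mathbf 0),\qquad t_{\sigma,n+1}=\mathsf{hi}_{\mathsf{new}_\sigma}(r_\sigma(y_n)).
$$

Then $y_n[\sigma,k]=\mathsf{hi}_{\mathsf{prev}}^k(t_{\sigma,n})$ for all $n$. Also, $x_i[\mathsf{prev}]=x_{i-1}$ for $i\ge0$. Applying (3) $k$ times, we obtain for $i\ge1$ and $k\le2$ that

$$
x_i\le y_n[\sigma,k]\quad\text{iff}\quad x_{i-k}\le t_{\sigma,n}. \tag{5}
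$$

We claim that for all $n,z\ge0$ and $\sigma\in S$,

$$
x_{z+2n}\le t_{\sigma,n}\quad\text{iff}\quad C_n(z)=\sigma. \tag{6}
$$

For $n=0$, the left-hand side is equivalent to $x_z[\mathsf{in}_\sigma]\le\mathbf 0$, which means $C_0(z)=\sigma$.

Assume (6) for $n$. Fix $z\geq 0$ and let $i=z+1+2n$. By (5) and the induction hypothesis,

$$
x_i\le y_n[\rho,k]\quad\text{iff}\quad C_n(z+1-k)=\rho,
$$

except possibly when $z=0$ and $k=2$. We evaluate the formulas $\varphi_\sigma$ as in (4).

If $z\ge1$, all propositional variables have their intended values. Then $\varphi_\sigma$ is true exactly for $\sigma=C_{n+1}(z)$. If $z=0$, then $\xi_{\rho,1}$ is true exactly for $\rho=\triangleright$. Hence $\varphi_\triangleright$ is true and all other $\varphi_\sigma$ are false, whatever the values of the $\xi_{\rho,2}$. In both cases,

$$
\begin{aligned}
l_\sigma(x_i)\le r_\sigma(y_n)&\quad\text{iff}\quad C_{n+1}(z)=\sigma,\\
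l_{\mathsf{out}}(x_i)\le r_{\mathsf{out}}(y_n)&\quad\text{iff}\quad C_{n+1}(z)\in H.
\end{aligned} \tag{7}
$$

By (3), the first inequality in (7) is equivalent to $x_{i+1}\le t_{\sigma,n+1}$. As $i+1=z+2(n+1)$, this proves (6) for $n+1$. Consequently, (6) and (7) hold for all $n$ and $z$.

*The result.* When $x_m$ is compared with $y_0$, only the component $\mathsf{start}$ can fail. Thus $x_m\le y_0$ iff $C_0(m)\in H$. When $x_{m+2n+2}$ is compared with $y_{n+1}$, only the component $\mathsf{out}$ can fail. By (7) with $z=m$, this comparison succeeds iff $C_{n+1}(m)\in H$. ∎

### 4.2 *From Loops to Automata*

Further variables, further parameters, and interaction between the variables do not produce any further validity sets.

**Theorem 2.** *For a set $T\subseteq\mathbb N$, the following statements are equivalent:*

1. *$T$ is the validity set of an inequality between two variables of some loop.*
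2. *$T$ is the validity set of $x\sqsubseteq y$ for a separated loop with three parameters.*
3. *$T$ is a trace of a cellular automaton.*

*Proof.* Statement 3 implies statement 2 by Theorem 1, and statement 2 implies statement 1. It remains to turn the validity set of $x\sqsubseteq y$ for an arbitrary loop into a trace. We arrange the table of Whitman's algorithm in the manner of a trellis automaton [3].

Let $N$ consist of all variables and all subterms of the initial and update terms. For $i,j\ge0$, let

$$
A(i,j)=\{(s,t)\in N^2\mid s^{(i)}\le t^{(j)}\text{ in }F(G)\}.
$$

If $i<0$ or $j<0$, let $A(i,j)$ be a new symbol $\diamond$. We claim that there is a function $\Phi$ with

$$
A(i,j)=\Phi\bigl(A(i-1,j),A(i,j-1)\bigr)\qquad\text{for all }(i,j)\in\mathbb Z^2\setminus\{(0,0)\}. \tag{8}
$$

For such a point, both arguments are $\diamond$ iff $i<0$ or $j<0$. So we set $\Phi(\diamond,\diamond)=\diamond$. Otherwise $i,j\ge0$, and the arguments reveal whether $i=0$ and whether $j=0$. Membership of $(s,t)$ in $A(i,j)$ is then determined recursively:

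- If $s$ is a variable and $i>0$, look up $(\mathit{up}_s,t)$ in $A(i-1,j)$. If $s$ is a variable and $i=0$, continue with $(\mathit{init}_s,t)$.
- Otherwise, if $t$ is a variable, proceed symmetrically, using $A(i,j-1)$.
- Otherwise, apply (R). This answers the question or reduces it to pairs in which one term is replaced by an immediate subterm.

The recursion terminates because initial terms are ground. This proves (8).

Let $D_n(z)=A(n+z,n-z)$ for $n\ge0$ and $z\in\mathbb Z$. Then $D_0(z)=\diamond$ for $z\ne0$. Three applications of (8), at points with positive coordinate sum, give

$$
D_{n+1}(z)=\Phi\bigl(\Phi(D_n(z-1),D_n(z)),\ \Phi(D_n(z),D_n(z+1))\bigr).
$$

This is a cellular automaton on a two-sided tape, which we fold. For $z\ge0$, cell $z+1$ stores $(D_n(z),D_n(-z))$, and the blank is $(\diamond,\diamond)$. Cell 1 recognizes the end marker on its left and reads both $D_n(1)$ and $D_n(-1)$ from cell 2. The input is the single state $(D_0(0),D_0(0))$.

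Let a pair be accepting if its first component contains $(x,y)$. Since $D_n(0)=A(n,n)$, the trace is the validity set. ∎

In particular, validity sets are closed under complement, although all operations of a loop are monotonic.

**Example 2.** Fischer [4] constructed a one-dimensional cellular automaton, started from a single active cell, whose first cell accepts exactly at prime times. Hence there are terms $p,q,u,v$ over three parameters such that $p^n(u)\le q^n(v)$ is a law of lattices if and only if $n$ is prime. ∎

## 5 Limits of Directed Domains

### 5.1 *The General Case*

**Theorem 3.** *There are fixed terms $p(x),q(y),v$ over three parameters for which the following problem is $\Pi^0_1$-complete: given a ground term $u$, is $x\sqsubseteq y$ an invariant of the loop (1)? This holds for each of the following readings:*

1. *The values are from $F_3$, and the parameters are its generators.*
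2. *The invariant must hold in all lattices, for all values of the parameters.*
3. *The invariant must hold in all finite lattices, for all values of the parameters.*
4. *The invariant must hold in the partition lattices of all finite sets, for all values of the parameters.*

*Proof.* The first two readings agree by the definition of $F_3$. Sachs [13] proved that an identity valid in all finite partition lattices is valid in all lattices. Applied to each identity $p^n(u)\vee q^n(v)=q^n(v)$, this shows that all four readings agree. By (R), the problem is in $\Pi^0_1$.

For hardness, fix a deterministic Turing machine with a one-sided tape whose halting problem on non-empty inputs is $\Sigma^0_1$-complete. We simulate it by a cellular automaton in the usual way [16]. Each cell other than the end marker stores a tape symbol, together with the control state if the head is on that cell.

Add a state $\dagger$. A cell other than the end marker enters $\dagger$ if it stores a halting state, or if it or one of its neighbors is in state $\dagger$. Let $H=S\setminus\{\dagger\}$, and let $\theta$ encode the initial configuration for a given input. If the machine halts, $\dagger$ eventually reaches the last input cell. Otherwise, $\dagger$ never appears. So $\mathrm{Tr}(\theta)=\mathbb N$ iff the machine does not halt, and Theorem 1 provides the reduction. ∎

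**Corollary 1.** *Consider the loop of Theorem 3 over $F_3$.*

1. *Every sound algorithmic analysis fails to establish $x\sqsubseteq y$ for infinitely many initial values for which it is an invariant. The same holds for every sound proof system whose proofs can be checked by an algorithm.*
2. *No computable function of $u$ bounds the size of a smallest finite lattice in which the invariant fails, when it fails.*

*Proof.* The terms $u$ for which an analysis or a proof search succeeds form a recursively enumerable set. Equality in $F_3$ is decidable. If only finitely many values were missed, we could add them and enumerate a $\Pi^0_1$-complete set, which is impossible.

In a given finite lattice, the invariant can be checked by running the loop until a state repeats, for all values of the parameters. A computable size bound would therefore decide the third reading. ∎

The first statement covers every effective refinement of $\mathcal D[F_3]$, whether by disjunctions, larger clusters, ghost variables, or better widening operators. Nested right-hand sides are not essential, since the fixed loop body can be split into single meets and joins with a fixed number of temporaries.

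Moreover, $x\le y$ is equivalent to $x\vee y=y$. With a third variable holding $x\vee y$, invariant *equalities* between variables are thus undecidable as well. The decidability of Herbrand equalities [8] is therefore lost when two operators are assumed to obey the lattice laws.

### 5.2 *Decidable Cases*

The following simple observations show which features of Theorem 3 are necessary. Three parameters are needed, because $F_2$ has only four elements. A loop with at most two parameters thus has finitely many states.

For the other cases, we allow arbitrary guard-free *programs*. These are finite control-flow graphs whose edges assign terms or unknown values to variables. Along a path, the value of each variable is a ground term, where every unknown value counts as a fresh parameter. A constraint is *valid* at a program point if it holds after every path to that point, for all values of the parameters.

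**Proposition 3.** *For guard-free programs, the following problems are decidable in polynomial space:*

1. *validity, in all lattices, of a bound $x\sqsubseteq t$ or $t\sqsubseteq x$, where $t$ is a ground term;*
2. *validity of $x\sqsubseteq y$ in a distributive lattice $P$.*

*Proof.* By duality, it suffices for statement 1 to consider $x\sqsubseteq t$. For a ground term $s$, let $U(s)$ be the set of subterms $t'$ of $t$ with $s\le t'$. Then $U(s_1\vee s_2)=U(s_1)\cap U(s_2)$. By (R) and induction on $t'$, the set $U(s_1\wedge s_2)$ can also be computed from $U(s_1)$ and $U(s_2)$. For a parameter $g$, the set $U(g)$ is given by (R), and it is empty if $g$ is fresh.

We can therefore guess a path edge by edge while storing only one such set per variable. The path violates the bound iff $t$ is missing from the final set for $x$. Since nondeterministic polynomial space equals polynomial space, statement 1 follows.

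For statement 2, we may assume that $P$ has at least two elements. Then the two-element lattice is a sublattice of $P$. Conversely, every failure of an inequality in $P$ is preserved by some homomorphism onto the two-element lattice. It thus suffices to guess Boolean values for the parameters and unknown values, along with a violating path. ∎

On a single variable, the only non-trivial atomic constraints of $\mathcal D[P]$ are bounds. So two variables are needed in Theorem 3, and undecidability begins exactly with the relational constraints of the domain.

## 6 Conclusion

We asked whether the exact treatment of directed domains over arbitrary lattices extends from single operations to guard-free programs. It does not. In a free lattice, one inequality can express any positive Boolean combination of inequalities between codes, and these expressions can be nested without new parameters. Two independently updated variables then suffice to simulate a cellular automaton. This gave an exact description of validity sets, and a fixed loop for which invariance of $x\sqsubseteq y$ is $\Pi^0_1$-complete.

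An exact analysis must therefore restrict the programs or use properties of the values beyond the lattice laws. Distributivity is one sufficient property. It would be interesting to determine all varieties of lattices for which invariants are decidable. We also leave open whether the equality $x=y$ is decidable for separated loops, as our reduction for equalities uses a third variable.
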